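# Time Division Is Optimal Near the Sum Capacity of the Degraded Gaussian Multiple Access Wire-Tap Channel with Individual Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user Gaussian multiple access wire-tap channel under the individual secrecy constraint of Tekin and Yener, which protects each message from a wire-tapper who knows all the other codewords. On the degraded channel this constraint is known to cost nothing in sum capacity. We ask how that sum can be divided among the users. For all positive powers and every wire-tapper gain in $(0,1)$, we show that only one division is possible: rates proportional to powers. In a neighborhood of this point, the capacity region is exactly the time-division region. Both statements hold for secrecy levels $\delta$ above an explicit threshold $\delta^*<1$. Below the threshold, the sum capacity is attained on a face of dimension $K-1$. Above it, we also find the sum capacity, and the region near it, for non-degraded channels sufficiently close to a degraded one. The converse covers all codes with independent encoders, including lattice codes. The sizes of the neighborhoods are not made explicit.

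## I. Introduction

The information-theoretic study of secrecy began with Shannon [1]. Wyner [2] found that channel noise can replace a secret key, and Leung-Yan-Cheong and Hellman [3] solved the Gaussian version of his problem.

Tekin and Yener [4] introduced the Gaussian multiple access wire-tap channel (GMAC-WT) with two secrecy measures. Under *collective* secrecy, users may hide behind one another's signals. Under *individual* secrecy, a message must remain secret even if all other codewords are revealed. For a degraded wire-tapper, they proved that the two measures have the same sum capacity. Their collective region meets the sum-capacity hyperplane in a whole face, whereas for individual secrecy they reach it at one time-division (TDMA) point. In [5] they added single-user outer bounds, which still allow a whole face.

Later work has mostly treated the collective measure. Ekrem and Ulukus [6] obtained half-bit approximations for weak eavesdroppers, and Xu et al. [7] gave achievable regions with confidential and open messages. Alignment and lattice schemes were used to find the secure degrees-of-freedom region [8] and finite-power bounds [9], [10]. These schemes exploit the fact that the receiver need not decode each user's randomization. The tension between decoding a sum and decoding its terms is studied in [11].

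In this paper, we ask whether users who distrust each other can share the sum capacity in any proportion other than the TDMA one. Above a threshold secrecy level they cannot, and we determine exactly the sum rate lost by any small departure. To our knowledge, no curved part of this capacity boundary was previously known. The main step is a dimension-free inequality: the energy that the users spend outside suitable orthogonal subspaces is at most a constant times the slack in the sum-rate bound. To cover aligned codes, we repeatedly redraw one user's codeword from the wire-tapper's posterior.

We use several known tools:

- the I-MMSE identity [12], applied to wire-tap channels in [13], and its mismatched form [14];
- the positivity of the Gibbs sampling operator [15];
- decorrelation by a weak side observation [16];
- a variance decomposition of the kind used in [17];
- privacy amplification [18], [19].

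As for notation, logarithms are natural except in Section VI. For random vectors, $\langle A,B\rangle=\mathbb E A^TB$, $\|A\|^2=\langle A,A\rangle$ and $\operatorname{mmse}(A|B)=\|A-\mathbb E[A|B]\|^2$. Each $N$ is a fresh standard Gaussian vector. Constants $C$, and those implied by $O(\cdot)$, depend only on $K$, a gain $h\in(0,1)$ and the total power $P>0$. They are bounded on compact sets of $(h,P)$ and never depend on the blocklength.

## II. System Model and Problem Statement

There are $K\ge2$ users. User $k$ maps a uniform message $W_k$ to $X_k\in\mathbb R^n$ using private randomness, so the pairs $(W_k,X_k)$ are independent. In the standard form of [4], the receiver and the wire-tapper observe
$$Y=\sum_kX_k+N_{\rm M},\qquad Z=\sum_k\sqrt{h_k}\,X_k+N_{\rm W},$$
with standard Gaussian noises. The powers are $P_k>0$, and the converse needs only the average constraint $\|X_k\|^2\le nP_k$. We write $P=\sum_kP_k$, $S=\sum_kX_k$ and $W=(W_1,\dots,W_K)$. All gains lie in $(0,1)$, and the channel is *degraded* when they are equal.

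### A. The Secrecy Measure

The individual equivocation of user $k$ is
$$E_k=H\big(W_k\mid Z,(X_j)_{j\ne k}\big)=H(W_k\mid\sqrt{h_k}X_k+N_{\rm W}).$$
Constraints on single users imply the corresponding constraints on all groups [4], so we impose only the former.

### B. The $\delta$-Secret Achievable Rate Region

**Definition 1.** Let $0<\delta\le1$. A vector $R\in\mathbb R_+^K$ belongs to $\mathcal C^{\rm I}(\delta)$ if, for every $\gamma>0$, some code has average error probability at most $\gamma$ and satisfies, for all $k$,
$$H(W_k)\ge n(R_k-\gamma),\qquad E_k\ge(\delta-\gamma)H(W_k).$$

### C. Some Preliminary Definitions

Put $g(p)=\frac12\log(1+p)$, $f_k(p)=g(p)-g(h_kp)$ and $\nu_k(p)=f_k(p)-pf_k'(p)$. We drop the subscript on a degraded channel. Note that
$$f_k'(p)=\frac12\int_{h_k}^1\frac{ds}{(1+sp)^2},\qquad \nu_k(p)=\frac12\int_{h_k}^1\frac{sp^2\,ds}{(1+sp)^2}.\tag{1}$$

A *look* at $V$ with SNR $s$ is $\sqrt sV+N$. The SNRs of independent looks add. For square-integrable $V$ and side information $Q$, the identity of [12] reads
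$$\frac{d}{ds}I(V;\sqrt sV+N\mid Q)=\tfrac12\operatorname{mmse}(V\mid\sqrt sV+N,Q).\tag{2}$$
Hence this information is concave in $s$. It lies between $\frac s2\operatorname{mmse}(V|\sqrt sV+N,Q)$ and $\frac s2\operatorname{mmse}(V|Q)$.

Suppose the SNR is raised from $u$ to $v$ on the range of an orthogonal projection $\Pi$, and is unchanged on its complement. Using a linear estimator in (2), the information about $V$ grows by at most
$$\frac12\int_u^v\frac{\|\Pi V\|^2+sp^2\operatorname{rank}\Pi}{(1+sp)^2}\,ds\qquad\text{for every }p\ge0.\tag{3}$$
The same bound holds for the information about a message encoded in $V$.

A *splitting* $\boldsymbol\Pi=(\Pi_1,\dots,\Pi_K)$ is a family of mutually orthogonal projections of $\mathbb R^n$, possibly zero, with sum $I$. Its *overlap* is
$$\omega(\boldsymbol\Pi)=\sum_k\|(I-\Pi_k)X_k\|^2.$$
By compactness, some splitting has minimum overlap.

## III. Achievable $\delta$-Secrecy Rates

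Let $\alpha$ be a probability vector of time fractions, and put $\tau_k(\alpha_k)=\alpha_kf_k(P_k/\alpha_k)$, with $\tau_k(0)=0$. By [4, Theorem 3] and [5, Corollary 3.1], every $R$ with
$$R_k\le\min\{\tau_k(\alpha_k)/\delta,\ \alpha_kg(P_k/\alpha_k)\},\qquad k=1,\dots,K,\tag{4}$$
is achievable. We denote the union of these sets over $\alpha$ by $\mathcal G^{\rm T}(\delta)$.

Since $\tau_k'(\alpha_k)=\nu_k(P_k/\alpha_k)$, each $\tau_k$ is strictly increasing and strictly concave. Thus $\sum_k\tau_k(\alpha_k)$ has a unique maximizer $\alpha^\circ$, which depends continuously on the gains. On a degraded channel with gain $h$, we have $\alpha_k^\circ=P_k/P$. At this allocation the two terms of (4) are equal when $\delta$ equals
$$\delta^*(h)=1-\frac{\log(1+hP)}{\log(1+P)}.$$

## IV. The $\delta$-Secrecy Capacity Region Near the Sum Capacity

### A. An Outer Bound

We first show that tangent planes of the TDMA region near its sum-rate point bound every code.

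**Theorem 1.** Fix $K$, $h\in(0,1)$ and $P>0$. There is $\varepsilon>0$, uniform on compact sets of $(h,P)$, with the following property. Suppose that $h-\varepsilon\le h_k\le h$ for all $k$. Suppose also that $\alpha$ is a time allocation whose powers $p_k=P_k/\alpha_k$ satisfy $|p_k-P|\le\varepsilon$. Then every $R\in\mathcal C^{\rm I}(\delta)$ satisfies
$$\sum_k\frac{\delta R_k-\tau_k(\alpha_k)}{\nu_k(p_k)}\le0.\tag{5}$$

The proof rests on the next lemma, which is proved in Section V.

**Lemma 2.** There are $\varepsilon_0>0$ and $C_0$, depending only on $(K,h,P)$ and uniform on compact sets of $(h,P)$, for which the following holds. Let $(W_k,X_k)$ be independent pairs, with $W_k$ finite-valued and $X_k$ centered and square-integrable. Let $|p_k-P|\le\varepsilon_0$, and let $\boldsymbol\Pi$ have at most four times the minimum overlap. Define
$$\Lambda=\sum_k\frac12\int_h^1\frac{\|\Pi_kS\|^2+sp_k^2\operatorname{rank}\Pi_k}{(1+sp_k)^2}\,ds,\qquad\lambda=\sum_kI(W_k;\sqrt hX_k+N),$$
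$$\Gamma=\Lambda-I(W;S+N)+2\lambda.$$
Then $\omega(\boldsymbol\Pi)\le C_0\Gamma$.

*Proof of Theorem 1.* Take any independent pairs $(W_k,X_k)$ that meet the power constraints, with $W_k$ finite-valued but not necessarily uniform. We may center the inputs. Let $\boldsymbol\Pi$ attain the minimum overlap $\omega$, and set
$$\beta=H(W|Y)+\sum_kI(W_k;\sqrt{h_k}X_k+N),\qquad c_k=f_k'(p_k)\,nP_k+\nu_k(p_k)\operatorname{rank}\Pi_k.$$

*Single-user bounds.* Raise the SNR of a look at $X_k$ from $h_k$ to $1$. Apply (3) with $p=p_k$ on $\Pi_k$ and with $p=0$ on its complement. Since $H(W_k|X_k+N_{\rm M})\le H(W|Y)$,
$$H(W_k)\le c_k+\omega+\beta.\tag{6}$$

*Sum bound.* Put $A=\sum_k\sqrt{h_k/h}\,\Pi_k$, which is $I$ when all gains equal $h$. We apply Lemma 2 to the inputs $AX_k$, the same splitting, and the powers $p_kh_k/h$. Tildes mark the resulting quantities.

We have $\|AX_k-\sqrt{h_k/h}\,X_k\|\le C\varepsilon\|(I-\Pi_k)X_k\|$. Therefore every splitting has new overlap at least $(1-C\varepsilon)^2\omega$, while $\boldsymbol\Pi$ has new overlap at most $\omega$. For small $\varepsilon$ the lemma applies and gives $\tilde\Gamma\ge\omega/(4C_0)$.

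The observation $\sqrt hAX_k+N$ has SNR $h_k$ on $\Pi_k$ and at most $h_k+\varepsilon$ elsewhere. By (3) with $p=0$,
$$\tilde\lambda\le\sum_kI(W_k;\sqrt{h_k}X_k+N)+\varepsilon\omega.$$

After a change of variable, $\tilde\Lambda$ is the sum over $k$ of the integrals (3) for $(S,\Pi_k,p_k)$ over $[h_k,h_k/h]$. The same integrals over $[h_k/h,1]$ bound $I(W;Y)-I(W;AS+N)$. Hence, by (1),
$$H(W)\le\sum_k\big[f_k'(p_k)\|\Pi_kS\|^2+\nu_k(p_k)\operatorname{rank}\Pi_k\big]-\tilde\Gamma+2\tilde\lambda+H(W|Y).$$
Now $\|\Pi_kS\|^2=\sum_j\|\Pi_kX_j\|^2$, and the numbers $f_k'(p_k)$ differ by $O(\varepsilon)$. It follows that
$$H(W)\le\sum_kc_k+\Big(C\varepsilon-\frac1{4C_0}\Big)\omega+2\beta.\tag{7}$$

*Combining the bounds.* Let $\mu_k=\max_j\nu_j(p_j)/\nu_k(p_k)$, so that $1\le\mu_k\le1+C\varepsilon$. Add $\mu_k-1$ times (6) to (7), for each $k$. For small $\varepsilon$, the total coefficient of $\omega$ is negative. Also, $\mu_k\nu_k(p_k)$ does not depend on $k$, and $\sum_k\operatorname{rank}\Pi_k=n=\sum_kn\alpha_k$. Thus
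$$\sum_k\mu_kH(W_k)\le\sum_k\mu_kc_k+C\beta=n\sum_k\mu_k\tau_k(\alpha_k)+C\beta.\tag{8}$$

*Passing to equivocations.* Use a given code $m$ times independently. By privacy amplification [18], [19], the $m$ messages of user $k$ have a function with entropy at least $mE_k-o(m)$ and with information $o(m)$ about the $m$ observations $\sqrt{h_k}X_k+N_{\rm W}$. Given the receiver's outputs, these functions have joint entropy at most $mH(W|Y)$. Apply (8) to them, divide by $m$, and let $m\to\infty$:
$$\sum_k\mu_kE_k\le n\sum_k\mu_k\tau_k(\alpha_k)+CH(W|Y).$$
Fano's inequality and Definition 1 now give (5). ∎

### B. The Capacity Region

**Theorem 3.** Fix the powers, $h_0\in(0,1)$ and $\delta\in(\delta^*(h_0),1]$. The following holds for all gain vectors in some neighborhood of $(h_0,\dots,h_0)$. The point $R_k^\circ=\tau_k(\alpha_k^\circ)/\delta$ is the only maximizer of the sum rate in $\mathcal C^{\rm I}(\delta)$, and $\mathcal C^{\rm I}(\delta)$ coincides with $\mathcal G^{\rm T}(\delta)$ in a neighborhood of $R^\circ$.

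*Proof.* Take $h=\max_kh_k$. By continuity of $\alpha^\circ$, Theorem 1 applies to all $\alpha$ near $\alpha^\circ$. The resulting inequalities (5) define a convex set $\mathcal O\supseteq\mathcal C^{\rm I}(\delta)$. It contains $R^\circ$, by concavity of the $\tau_k$.

For $R\in\mathcal O$ near $R^\circ$, put $y_k=\tau_k^{-1}(\delta R_k)$ and $\alpha=y/\sum_jy_j$. If $\sum_jy_j>1$, every term of (5) is positive, which is impossible. So $\delta R_k\le\tau_k(\alpha_k)$ for all $k$. Since $\delta>\delta^*(h_0)$, the second term of (4) is inactive near $\alpha^\circ$. Hence $R\in\mathcal G^{\rm T}(\delta)$.

At $\alpha^\circ$ the derivatives $\nu_k(p_k)$ are equal, so (5) says that $R^\circ$ maximizes the sum rate over $\mathcal O$. If there were another maximizer, convexity would give one arbitrarily close to $R^\circ$. That point would satisfy $\delta R_k\le\tau_k(\alpha_k)$ for some $\alpha$, contradicting the uniqueness of $\alpha^\circ$. ∎

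**Corollary 3.1.** Consider a degraded channel with gain $h$. If $\delta\ge\delta^*(h)$, the sum capacity is attained only at
$$R_k=\frac{P_k}{P}\cdot\frac1{2\delta}\log\frac{1+P}{1+hP},\qquad k=1,\dots,K.$$
If $\delta<\delta^*(h)$, it is attained on a set of dimension $K-1$.

*Proof.* The uniqueness argument above holds for every $\delta$, and the displayed point satisfies (4) when $\delta\ge\delta^*$.

For $\delta<\delta^*$, TDMA attains the ordinary sum capacity $g(P)$ at secrecy level $\delta^*$. Spend a small fraction of the time at an arbitrary point of the dominant face of the ordinary multiple access region. The sum rate is unchanged and the secrecy level stays above $\delta$. That face has dimension $K-1$. ∎

## V. Proof of Lemma 2

Assume $\varepsilon_0\le\min\{1,P/2\}$. Write $\omega=\omega(\boldsymbol\Pi)$ and $M=\sum_kp_k\Pi_k$. Constants in this section do not depend on $\varepsilon_0$ or on the parameters $m,\eta_0$ introduced below.

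Let $(sG_s)_{s>0}$ be a standard Brownian motion in $\mathbb R^n$, independent of the inputs. Then $Z_s=S+G_s$ is equivalent to a look with SNR $s$. For $s<u$, the difference $G_s-G_u$ is independent of $G_u$.

Until Section V-D, we single out one user and call it user 1. We merge the others into user 2 by concatenating their messages, adding their inputs and adding their projections. The quantities $M,\omega,\lambda,\Lambda,\Gamma$ keep their values, and $M$ commutes with $\Pi_1$ and $\Pi_2$. Put
$$U_i=X_i+G_h,\qquad\xi_1=\Pi_2X_1,\qquad\xi_2=\Pi_1X_2,\qquad\xi=\xi_1-\xi_2.$$
Then
$$X_1=\Pi_1S+\xi,\qquad X_2=\Pi_2S-\xi,\qquad\|\xi\|^2=\|\xi_1\|^2+\|\xi_2\|^2\le\omega.$$
Applying the chain rule and revealing the other inputs gives
$$I(W;Z_h)\le I(W_1;U_1)+I(W_2;U_2)\le\lambda.$$

We show in turn that a small $\Gamma$ makes the output nearly Gaussian, makes the inputs nearly independent given $Z_h$, and makes them nearly separable by a symmetric matrix.

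### A. The Output Is Nearly Gaussian

**Lemma 4.** Let $V$ be square-integrable, let $(V,Q)$ be independent of the noise, and let $0\preceq M\preceq2PI$. Put
$$L_s=sM(I+sM)^{-1},\qquad r_s=\mathbb E[V|V+G_s,Q]-L_s(V+G_s).$$
Let $D_s$ be the conditional divergence of $V+G_s$, given $Q$, from $\mathcal N(0,M+I/s)$. Then $D_s=\frac12\int_0^s\|r_u\|^2du$, and for $0<s<u\le1$,
$$D_1+\|\mathbb E[V|Q]\|^2\le C(D_1-D_h),\qquad\|r_s\|^2\le\frac{CD_u}{u-s}.\tag{9}$$

*Proof.* The error of the linear estimator is
$$\|(I+sM)^{-1}V\|^2+\operatorname{tr}\big[sM^2(I+sM)^{-2}\big]=\operatorname{mmse}(V|V+G_s,Q)+\|r_s\|^2.\tag{10}$$
The integral formula, which is that of [14], follows from (2) and (10) by differentiating
$$D_s=\tfrac12\big[\log\det(I+sM)+s\langle V,(I+sM)^{-1}V\rangle+\operatorname{tr}(I+sM)^{-1}-n\big]-I(V;V+G_s|Q).$$

Next, $(I+sM)r_s$ is the conditional mean of the martingale $V-M(sG_s)$, given $Q$ and the observations up to SNR $s$. It is therefore a martingale, starting at $r_0=\mathbb E[V|Q]$. Hence $\|r_s\|\le(1+2P)\|r_u\|$ for $0\le s\le u\le1$. Integrating gives (9). ∎

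Take $V=S$. Write $D_s(Q)$ when there is side information, and $D_s$ when there is none. By (2) and (10),
$$I(S;Z_1|Z_h,Q)=\Lambda-D_1(Q)+D_h(Q).$$
Let $\ell=I(S;Z_1|Z_h,W)$. Since $I(W;Z_1)-I(W;Z_h)=I(S;Z_1|Z_h)-\ell$, we obtain
$$(D_1-D_h)+\ell+\lambda\le\Gamma,\qquad D_1\le C\Gamma.\tag{11}$$

Now let $Q$ be a look at a function of $X_1$. Revealing the other input as before gives $I(W;Z_h,Q)\le\lambda+I(X_1;Q|U_1)$. Also $I(W;Z_1)\le I(W;Z_h,Q)+I(S;Z_1|Z_h,Q)$. Thus
$$D_1(Q)-D_h(Q)\le\Gamma+I(X_1;Q|U_1).$$
Since $I(Z_1;Q)\le D_1(Q)$ and $\mathbb E[S|Q]=\mathbb E[X_1|Q]$, (9) yields
$$I(Z_1;Q)+\|\mathbb E[X_1|Q]\|^2\le C\big(\Gamma+I(X_1;Q|U_1)\big).\tag{12}$$

### B. The Inputs Are Nearly Conditionally Independent

The bound on $\ell$ controls the uncertainty in $S$ given $(Z_h,W)$. For aligned codes, the separate inputs could still be uncertain. We rule this out by resampling.

Start with $(W_1^0,X_1^0,U^0)=(W_1,X_1,U_1)$. For $j\ge1$, draw $(W_1^j,X_1^j)$ from the law of $(W_1,X_1)$ given $U_1=U^{j-1}$. Then set $U^j=X_1^j+N/\sqrt h$, with fresh noise. This chain is stationary and independent of $(W_2,X_2)$. For an integer $m\ge2$, put
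$$\bar\xi=\frac1m\sum_{j=1}^m\Pi_2X_1^j.$$

**Lemma 5.** $\|\bar\xi\|^2\le C(m^{1/4}\Gamma+m^{-1/4}\omega)$.

*Proof.* The transition operator $\Psi b=\mathbb E\big[\mathbb E[b(X_1)|U_1]\,\big|\,X_1\big]$ is self-adjoint, with spectrum in $[0,1]$. Let $b=\frac1m\sum_{j=0}^{m-1}\Psi^j\xi_1$. Then
$$\|b\|^2\le\omega,\qquad\|\bar\xi\|^2=\frac1{m^2}\sum_{i,j=1}^m\langle\xi_1,\Psi^{|i-j|}\xi_1\rangle\le2\langle\xi_1,b\rangle.$$
Since $(1-t)\big(\frac1m\sum_{j<m}t^j\big)^2\le1/m$ on $[0,1]$,
$$\operatorname{mmse}(b|U_1)=\langle b,(I-\Psi)b\rangle\le\omega/m.$$

Let $Q$ be a look at $b$ with SNR $\sqrt m$, and put $c=\Gamma+\omega/\sqrt m$. By (2), $I(X_1;Q|U_1)\le c$. By (12), both $I(Z_1;Q)$ and $\|\mathbb E[X_1|Q]\|^2$ are at most $Cc$.

To bound $I(X_1;Q)$, write
$$U_1=\Pi_1Z_1+\Pi_2G_1+(\xi+G_h-G_1).$$
The middle term is independent of $(\Pi_1Z_1,Q)$. The last term is $\xi$ plus independent noise of variance $1/h-1$, so it adds at most $C\omega$ of information. Therefore
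$$I(X_1;Q)=I(U_1;Q)+I(X_1;Q|U_1)\le C(c+\omega).$$
By (2), $\operatorname{mmse}(b|Q)\le2I(X_1;Q)/\sqrt m\le Cc$. Finally,
$$\langle\xi_1,b\rangle=\langle\mathbb E[\xi_1|Q],b\rangle+\langle\xi_1,b-\mathbb E[b|Q]\rangle\le C\sqrt{\omega c}\le C(m^{1/4}\Gamma+m^{-1/4}\omega).\qquad∎$$

**Lemma 6.** For every $m\ge2$, the quantity $\kappa=I(X_1;X_2|Z_h)$ satisfies $\kappa\le C(m\Gamma+m^{-1/4}\omega)$.

*Proof.* For a linear function $V$ of $X=(X_1,X_2)$, define $J(V)=I(V;V+N|Z_h,W)$. Projections do not increase $J$. A unit-SNR look at $V+V'$ can be formed from looks at $V$ and $V'$ with SNR $2$. Concavity and (11) therefore give
$$J(V+V')\le2J(V)+2J(V'),\qquad J(S)\le\frac{\ell}{1-h}\le C\Gamma.$$

We have $\kappa=I(X_1;U_1)+I(X_2;U_2)-I(X;Z_h)$. Let $U_1',U_2'$ be fresh looks at $X_1,X_2$ with SNR $h$. Conditioning on the messages,
$$\kappa\le\lambda+I(X;U_1',U_2'|W)-I(X;Z_h|W)\le\lambda+J(X_1)+J(X_2).$$
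Since $X_1=\Pi_1X_1+\Pi_2S-\Pi_2X_2$ and $X_2=S-X_1$, it follows that
$$\kappa\le C\big(\Gamma+J(\Pi_1X_1)+J(\Pi_2X_2)\big).$$
The two users play symmetric roles, so it suffices to bound $J(\Pi_2X_2)$.

Hold $X_2$ fixed while the chain runs, and define
$$Z^j=U^j+X_2,\qquad V^j=X_1^j+X_2+\sqrt{m/2}\,N^j,\qquad O_j=(Z^j,V^j),$$
where the $N^j$ are fresh. Note that $Z^0=Z_h$. Given $(X_2,W_2,Z^{j-1})$, the observation $O_j$ is independent of the earlier ones. Hence
$$\begin{aligned}I(X_2;O_j|O_{<j},Z^0,W_2)&\le I(X_2;O_j|Z^{j-1},W_2)\\&\le I(X_2;W_1^j|Z^{j-1},W_2)+I(X_2;O_j|Z^{j-1},W_1^j,W_2).\end{aligned}$$
The triple $(W_1^j,X_1^j,U^{j-1})$ has the law of $(W_1,X_1,U_1)$. So the first term is at most $I(W_1;U_1)\le\lambda$. The pair $O_j$ consists of fresh looks at $X_1^j+X_2$ with total SNR $h+2/m\le2$. So the second term is at most $2J(S)$. Summing over $j$,
$$I(X_2;O_1,\dots,O_m|Z_h,W_2)\le Cm\Gamma.$$

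Let $N'\sim\mathcal N(0,\Pi_2/2)$ be fresh. Then
$$\frac1m\sum_{j=1}^m\Pi_2V^j-(\bar\xi+N')$$
is a unit-SNR look at $\Pi_2X_2$ on the range of $\Pi_2$, with noise independent of $(X_2,W_2,Z_h)$. Revealing $\bar\xi+N'$ in addition to the $O_j$ adds at most $\|\bar\xi\|^2$ of information. Thus
$$J(\Pi_2X_2)\le I(X_2;\Pi_2X_2+N|Z_h,W_2)\le Cm\Gamma+\|\bar\xi\|^2.$$
Lemma 5 completes the proof. ∎

### C. A Symmetric Matrix Separates the Inputs

**Lemma 7.** Let $0<\eta_0\le(1-h)/8$ and $\Theta^2=\Gamma+\kappa/\eta_0+(\eta_0+\varepsilon_0)\omega$. There is a deterministic symmetric matrix $B$ with
$$\|X_1-BS\|^2\le C\Theta\sqrt\omega.$$

*Proof.* If $\Theta^2\ge\omega$, take $B=\Pi_1$. Otherwise put $\Delta=\Theta\sqrt\omega\ge\Theta^2$. For vectors, $O(\Theta)$ denotes a term of norm at most $C\Theta$. We write
$$G=G_h,\qquad x=\|\xi\|^2,\qquad s=\frac{1+h}2,\qquad a_u=\frac{uP}{1+uP},\qquad a=a_h.$$

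*Step 1: weak side observations.* Let $T_i$ be a fresh look at $X_i$ with SNR $\eta$, and let $T=(T_1,T_2)$. Then
$$I(X_1;X_2|Z_h,T)=\sum_iI(X_i;U_i,T_i)-I(X;Z_h,T).$$
This is nonnegative and equals $\kappa$ at $\eta=0$. By (2), its derivative in $\eta$ is $-\frac12\sum_i\|d_i\|^2$, where
$$d_i=\mathbb E[X_i|U_i,T_i]-\mathbb E[X_i|Z_h,T].$$
Here we used that the first estimate is also the conditional mean given $Z_h$, $T$ and the other input. We can therefore fix $\eta\in(0,\eta_0]$ with $d_1,d_2=O(\Theta)$.

We next compare $(Z_{1-2\eta},T)$ with its *reference law*, obtained from independent inputs $\mathcal N(0,M\Pi_i)$. Under that law $\xi=0$. The pair $T$ can be formed linearly from independent looks with SNR $2\eta$ at $\Pi_1S$, $\Pi_2S$, $\xi$ and $-\xi$. The first two, together with $Z_{1-2\eta}$, are equivalent to $Z_1$. By the chain rule and convexity, the last two add at most $2\eta x$ to the divergence. So
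$$D\big(\text{law of }(Z_{1-2\eta},T)\,\big\|\,\text{reference}\big)\le D_1+2\eta x\le C\Theta^2.\tag{13}$$

Define
$$M'=M(I+\eta M)^{-1},\qquad X_i'=X_i-\sqrt\eta\,M'\Pi_iT_i,\qquad S'=X_1'+X_2',\qquad Z_u'=S'+G_u.$$
The $X_i'$ are independent and centered, and replacing $X_i$ by $X_i'$ leaves $\xi_1,\xi_2$ unchanged. Under the reference law, $Z_u'$ given $T$ is $\mathcal N(0,M'+I/u)$. Apply Lemma 4 to $(S',T,M')$, using (13) and $1-2\eta-s\ge(1-h)/4$. For $u\in\{h,s\}$ we obtain
$$\mathbb E[S'|Z_u,T]=L_u'Z_u'+O(\Theta),\qquad\|L_u'-a_uI\|_{\rm op}\le C(\varepsilon_0+\eta_0),\tag{14}$$
where $L_u'=uM'(I+uM')^{-1}$ commutes with the $\Pi_i$.

*Step 2: the estimate of $\xi$ splits into signal and noise.* Let $F_i=\mathbb E[X_i'|U_i,T_i]-L_h'X_i'$. By Step 1,
$$F_1+F_2=L_h'G+O(\Theta).$$
Given $G$, the vectors $F_1$ and $F_2$ are independent, so their conditional variances add. Hence $F_1=\mathbb E[F_1|G]+O(\Theta)$. Using $\xi=X_1'-\Pi_1S'$ and (14), we find
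$$\zeta:=\mathbb E[\xi|Z_h,T]=a\xi+\varphi+O(\Theta),\qquad\varphi=\mathbb E[F_1|G]-\Pi_1L_h'G.\tag{15}$$
The vector $\varphi$ is a centered function of $G$ alone, and $\|\varphi\|=O(\sqrt\omega)$. The orthogonality $\langle\xi-\zeta,\zeta\rangle=0$ gives
$$\|\varphi\|^2=a(1-a)x+O(\Delta).\tag{16}$$

Write $\varphi=\Phi G+\varphi_\perp$, where $\Phi=h\,\mathbb E[\varphi G^T]$ and $\varphi_\perp$ contains only Hermite terms of degree at least two. With $\hat X=\mathbb E[X_1|U_1,T_1]$,
$$\mathbb E[\hat XG^T]=\mathbb E[\hat X(U_1-X_1)^T]=\mathbb E[(X_1-\hat X)(X_1-\hat X)^T].$$
This matrix lies between $0$ and $I/h$. Thus $\Phi=h\,\mathbb E[\hat XG^T]-\Pi_1L_h'$ is symmetric, and $\|\Phi\|_{\rm op}\le1$.

*Step 3: the noise term is nearly linear.* We bound $\operatorname{mmse}(\xi|Z_s,T)$ from both sides.

Average (15) over $G_h-G_s$. This gives a function of $(Z_s,T)$ equal to $a\xi+\mathbb E[\varphi|G_s]+O(\Theta)$. The squared correlation of $G_h$ and $G_s$ is $\rho=h/s<1$, so the Hermite expansion gives
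$$\|\mathbb E[\varphi|G_s]\|^2\le\rho\|\varphi\|^2-\rho(1-\rho)\|\varphi_\perp\|^2.$$
Use $a_s/a$ times this function to estimate $\xi$. By (16) and the identity $\rho(1-a)/a=(1-a_s)/a_s$,
$$\operatorname{mmse}(\xi|Z_s,T)\le(1-a_s)x-(a_s/a)^2\rho(1-\rho)\|\varphi_\perp\|^2+O(\Delta).\tag{17}$$

For the lower bound, let a tilde denote the estimation error given $(Z_s,T)$. With respect to the product of the input laws, the posterior has a positive density of the form $q_1(x_1)q_2(x_2)e^{-sx_1^Tx_2}$. Take two independent posterior draws $(A_1,A_2)$ and $(A_1',A_2')$. Exchanging their second coordinates shows that
$$\mathbb E\,e^{s(A_1-A_1')^T(A_2-A_2')}=1.$$
Jensen's inequality gives $\langle\tilde X_1,\tilde X_2\rangle\le0$. Substituting $\tilde X_1=\Pi_1\tilde S+\tilde\xi$ and $\tilde X_2=\Pi_2\tilde S-\tilde\xi$, we get
$$\|\tilde\xi\|^2\ge\langle\xi,(\Pi_2-\Pi_1)\tilde S\rangle=\langle\xi_1+\xi_2,\tilde S\rangle.$$
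By (14) and independence, the right side equals
$$\sum_i\langle\xi_i,(I-L_s')\xi_i\rangle+O(\Delta)=(1-a_s)x+O(\Delta).$$
Comparison with (17) gives $\|\varphi_\perp\|^2=O(\Delta)$. Hence
$$\|\Phi G\|^2=a(1-a)x+O(\Delta).\tag{18}$$

*Step 4: identifying the matrix.* Suppose a vector $V$ has divergence $D$ from a centered Gaussian with covariance at most $vI$, and let $\|A\|_{\rm op}\le1$. The variational formula for divergence, with test function $V^TA^TAV/(4v)$, gives
$$\|AV\|^2\le4vD+2v\operatorname{tr}A^TA.$$
By (13) and data processing, this applies to $Z_h'$ and to $(S-S')/\sqrt\eta$, with $v\le C$ and $D\le C\Theta^2$. Since $\operatorname{tr}\Phi^2=h\|\Phi G\|^2\le C\omega$, we obtain
$$\|\Phi Z_h'\|\le C\sqrt\omega,\qquad\|\Phi(L_h'-aI)Z_h'\|\le C\Theta,\qquad\|\Phi(S-S')\|\le C\Theta.\tag{19}$$

Both $\xi-\zeta$ and $\Phi(S'-\mathbb E[S'|Z_h,T])$ are orthogonal to $\Phi Z_h'=\Phi S'+\Phi G$. By (14), (15) and (19), these two relations read
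$$(1-a)\langle\xi,\Phi S'\rangle=\|\Phi G\|^2+O(\Delta),\qquad(1-a)\|\Phi S'\|^2=a\|\Phi G\|^2+O(\Delta).$$
With (18), they give
$$\|\xi-\Phi S'/a\|^2=x-2x+x+O(\Delta)=O(\Delta).$$
The last bound in (19) lets us replace $S'$ by $S$. Thus $B=\Pi_1+\Phi/a$ has the required property. ∎

### D. Completing the Proof

Return to the original $K$ users. Take $\eta_0=\varepsilon_0=m^{-1/8}$, with $m$ large. Lemmas 6 and 7, applied to each user in turn, give symmetric matrices $B_k$ with
$$\|X_k-B_kS\|^2\le C\Theta_m\sqrt\omega,\qquad\Theta_m^2=m^{9/8}\Gamma+m^{-1/8}\omega.$$
Put $B=\sum_kkB_k$. Since the inputs are independent and centered,
$$\sum_j\|(jI-B)X_j\|^2=\Big\|\sum_kk(X_k-B_kS)\Big\|^2\le C\Theta_m\sqrt\omega.$$

Assign each eigenvalue of $B$ to a nearest element of $\{1,\dots,K\}$. The corresponding spectral projections form a splitting $\boldsymbol\Pi'$ with $I-\Pi_j'\preceq4(jI-B)^2$. Because $\boldsymbol\Pi$ has at most four times the minimum overlap,
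$$\omega\le4\,\omega(\boldsymbol\Pi')\le C\Theta_m\sqrt\omega.$$
Therefore $\omega\le C(m^{9/8}\Gamma+m^{-1/8}\omega)$. Fixing $m$ so that $Cm^{-1/8}\le1/2$ proves Lemma 2. ∎

## VI. Numerical Results and Observations

In this section the channel is degraded and $\delta=1$. The table uses the examples of [4], with $P_1=10$ and $P_2=5$. It lists the values of $R_1$, in bits, that are compatible with the sum capacity.

| $h$ | Sum capacity | $R_1$ allowed by [4], [5] | $R_1$ achievable |
|---|---|---|---|
| 0.1 | 1.339 | 0.339 to 1.230 | 0.893 only |
| 0.5 | 0.456 | 0.067 to 0.437 | 0.304 only |
| 0.9 | 0.071 | 0.008 to 0.069 | 0.047 only |

Theorem 3 also gives the cost of leaving this point. Expanding the $\tau_k$ to second order shows that boundary points near $R^\circ$ satisfy
$$f(P)-\sum_kR_k=(1+o(1))\,\frac{P^3|f''(P)|}{2\nu(P)^2}\sum_k\frac{(R_k-R_k^\circ)^2}{P_k}.$$
In the collective region of [4], only the sum constraint is active at $R^\circ$, so small transfers of rate between users are free.

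The restriction to a neighborhood cannot be removed in general. For $K=2$ and $h<1/(1+P_1)$, the superposition scheme of [4] achieves
$$R_1=f(P_1),\qquad R_2=g\Big(\frac{P_2}{1+P_1}\Big)-g(hP_2)>0,$$
while TDMA allows only $R_2=0$ at this value of $R_1$.

## VII. Conclusions

On the degraded GMAC-WT, individual secrecy preserves the sum capacity, but for $\delta\ge\delta^*$ it fixes each user's share. For $\delta>\delta^*$, TDMA gives the exact capacity region around that point, and it remains optimal near the sum capacity when the wire-tapper gains are slightly unequal. Our proof does not locate the end of the TDMA part of the boundary, and it does not determine the region beyond it.
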